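# SECOND-ORDER SENSITIVITY ANALYSIS IN CONVEX VECTOR OPTIMIZATION WITHOUT A DERIVABILITY HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Ward described the second-order contingent derivative of the perturbation map of a convex problem by minimal points, assuming that the feasible value map is second-order derivable. We give an exact formula that needs no derivability. It holds under directional normality, for a solid convex epigraph with closed sections and an ordering cone with compact base. We then show that, under the same normality condition, the epigraph is automatically derivable for finite-dimensional jointly convex problems with $C^\infty$ data, a semialgebraic set constraint, a bounded solution set and a Hölder error bound for the constraints. No finite order of smoothness suffices. Semialgebraic sets can be replaced by the sets of an o-minimal structure exactly when that structure is polynomially bounded.

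*2020 Mathematics Subject Classification.* 90C29, 90C31, 49J53.

*Key words and phrases.* Perturbation map, second-order tangent sets, derivability, smooth convex function, o-minimal structure.

## 1. Introduction

Sensitivity analysis asks how optimal values respond to a change in the data. With several objectives these values form a set, and the question becomes one about derivatives of set-valued maps. Consider the problem
$$\operatorname{Min}_C f(w,x)\quad\text{subject to}\quad w\in H(x),$$
with parameter $x$ and ordering cone $C$. Its feasible value map and perturbation map are
$$G(x)=\{f(w,x)\mid w\in H(x)\},\qquad Q(x)=\operatorname{Min}_C G(x).$$

The first-order theory goes back to Tanino [14], [15]. Khan and Ward [6, Theorems 4.9 and 4.20] gave conditions for the two inclusions of the second-order formula
$$D^2Q(x)=\operatorname{Min}_C D^2G(x)\tag{1.1}$$
in finite-dimensional convex problems. For the inclusion $\subset$, their Theorem 4.9 requires an interior parameter, a normally minimal point, and second-order derivability of $\operatorname{gph}G$. The last condition is hard to verify, because $G$ is given only implicitly. For one objective it already contains the assertion that the optimal value has a second-order directional derivative.

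Later work on second-order differentiability of perturbation maps includes Tung [16] and Bao and Cao [3]. The latter authors deduce semi-derivability of $G$ from conditions on the data, without convexity [3, Proposition 3.7]. They assume, among other things, that no nonzero direction $h$ satisfies the linearized constraints together with $\nabla_wf\,h\in-C$. This excludes nonisolated solutions, and even unconstrained minimizers of smooth scalar functions. In the scalar theory [4, Chapter 4], second-order expansions rest on second-order sufficient conditions or on stability of nearly optimal solutions. When all the data are semialgebraic, derivability is a standard consequence of the monotonicity theorem [17]. That argument does not apply to smooth functions, which may be flat and may oscillate.

We prove three results.

1. Under a directional weakening of normal minimality, we compute $D^2Q$ exactly in normed spaces, with no derivability (Theorem 4.1). The epigraph is assumed convex and solid with closed sections, and $C$ has a compact base. In directions tangent to $\operatorname{gph}Q$, formula (1.1) is then equivalent to derivability of the epigraph (Theorem 4.3).

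2. Our main result, Theorem 4.4, establishes (1.1) in such directions, under directional normality, for finite-dimensional jointly convex problems with $C^\infty$ objectives and inequalities and a closed convex semialgebraic set constraint. Linear matrix inequalities and second-order cone constraints are therefore allowed. The only further assumptions are boundedness of the solution set and a Hölder error bound, for which Slater's condition suffices. No growth condition and no uniqueness of solutions or multipliers is needed.

3. Theorem 4.4 fails for $C^k$ data, for every finite $k$, and it fails without the error bound. It holds for set constraints from every polynomially bounded o-minimal structure and fails in every other one (Theorem 4.8).

The main step compares a smooth convex function with a convex polynomial. For functions of finite type this polynomial is due to Schulz [12]. We need a version that admits flat directions and whose lower estimate has no additive error. A geometric predecessor of Theorem 4.4 is Kiselman's theorem [7] that plane shadows of $C^{2,1}$ convex bodies in $\mathbb R^3$ have twice differentiable boundaries. Sedykh [13] showed that this fails in higher dimensions even for $C^\infty$ bodies. Our conclusions are directional, and hold in every finite dimension.

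Section 2 fixes the terminology. Section 3 studies tangent sets of boundaries and of linear images of convex sets. Section 4 contains the sensitivity theorems and the counterexamples.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces; finite-dimensional spaces are taken to be Euclidean. Let $C\ne\{0\}$ be a pointed closed convex cone in $Y$, with negative polar $C^\circ$. Put $C_0=C\setminus\{0\}$ and $B=\{c\in C\mid\|c\|=1\}$. A set is *solid* if its interior is nonempty.

For $D\subset Y$, the set of minimal points is $\operatorname{Min}_CD=D\setminus(D+C_0)$. It does not change when $D$ is replaced by $D+C$. The set $\operatorname{PMin}_CD$ consists of the points that are minimal for some pointed closed convex cone $K$ with $C_0\subset\operatorname{int}K$. For solid $C$, we put $\operatorname{WMin}_CD=D\setminus(D+\operatorname{int}C)$.

**Definition 2.1.** The *second-order contingent set* $T^2(D,\bar z,\bar d)$ consists of the $z$ for which there are $t_n\downarrow0$ and $z_n\to z$ with $\bar z+t_n\bar d+t_n^2z_n\in D$. The *second-order adjacent set* $A^2(D,\bar z,\bar d)$ consists of the $z$ for which such $z_n$ exist for every $t_n\downarrow0$. If the two sets agree, $D$ is *second-order derivable* at $\bar z$ in direction $\bar d$.

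Both sets are closed, and they do not change when $D$ is replaced by its closure. We do not require $\bar z\in D$.

Fix $G:X\rightrightarrows Y$, a point $\bar z=(\bar x,\bar y)\in\operatorname{gph}G$ and a direction $\bar d=(\bar u,\bar v)$. We omit $\bar z$ and $\bar d$ from the notation for derivatives.

**Definition 2.2.** For $F:X\rightrightarrows Y$, the graphs of $DF$, $D^2F$ and $A^2F$ are, respectively, the contingent cone of $\operatorname{gph}F$ at $\bar z$, the set $T^2(\operatorname{gph}F,\bar z,\bar d)$, and the set $A^2(\operatorname{gph}F,\bar z,\bar d)$. We write $y\in D^2_\ell F(x)$ if for all $t_n\downarrow0$ and $x_n\to x$ there are $y_n\to y$ with $\bar z+t_n\bar d+t_n^2(x_n,y_n)\in\operatorname{gph}F$ for large $n$.

Thus $D_\ell^2F(x)\subset A^2F(x)\subset D^2F(x)$. We set
$$G_+(x)=G(x)+C,\quad E=\operatorname{gph}G_+,\quad T=T^2(E,\bar z,\bar d),\quad A=A^2(E,\bar z,\bar d).$$
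The set $E$ is the epigraph of $G$. The sets $D^2G_+(x)$ and $A^2G_+(x)$ are stable under addition of $C$. Let $P(x)$, $Q(x)$ and $R(x)$ be the sets of properly minimal, minimal and weakly minimal points of $G(x)$. Then
$$\operatorname{gph}P\subset\operatorname{gph}Q\subset\operatorname{gph}G\cap\operatorname{bd}E,\tag{2.1}$$
and for solid $C$ also $\operatorname{gph}Q\subset\operatorname{gph}R\subset\operatorname{bd}E$.

For convex $E$, define the cone of multipliers
$$\Lambda=\{p=(\lambda,\mu)\in X^*\times Y^*\mid \langle p,\zeta-\bar z\rangle\le0\ \text{ for all }\zeta\in E,\ \ \langle p,\bar d\rangle=0\}.$$

**Definition 2.3.** The map $G$ is *normal in direction* $\bar d$ if $\langle\mu,c\rangle<0$ for all $(\lambda,\mu)\in\Lambda\setminus\{0\}$ and $c\in C_0$.

**Remark 2.4.** Let $X$ and $Y$ be finite dimensional. Tanino [15] calls a minimal point $\bar y$ *normally minimal* if every nonzero normal to $G_+(\bar x)$ at $\bar y$ lies in $\operatorname{int}C^\circ$. If in addition $\bar x\in\operatorname{int}\operatorname{dom}G$, then $G$ is normal in every direction. Indeed, for $(\lambda,\mu)\in\Lambda$ the functional $\mu$ is a normal to $G_+(\bar x)$ at $\bar y$, and $\mu=0$ forces $\lambda=0$.

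Moreover, normality in one direction tangent to $E$, for instance $0$, implies that $E$ is solid. Otherwise some $p\neq0$ would vanish on $E-\bar z$, and both $p$ and $-p$ would lie in $\Lambda$.

For o-minimal structures on the real field we refer to [17]. Such a structure is *polynomially bounded* if every definable function of one variable is $O(s^N)$ as $s\to\infty$, for some $N$. The semialgebraic sets and the globally subanalytic sets are examples. We use the fact that a finite partial infimum of a definable function over a definable set is definable, and the following dichotomy.

**Theorem 2.5** (Miller [8]). *If an o-minimal structure on the real field is not polynomially bounded, then $\exp$ is definable in it. If it is polynomially bounded, then every definable $\Delta:(0,\infty)\to\mathbb R$ either vanishes for small $t$, or satisfies $\Delta(t)/t^\theta\to c$ as $t\downarrow0$ for some real $\theta$ and $c\ne0$.*

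**Definition 2.6.** Let $\Sigma=\{\xi\in S\mid\varphi_i(\xi)\le0,\ i=1,\dots,m\}$. This system has a *Hölder error bound* at $\bar\xi\in\Sigma$ if there are $\kappa>0$ and $\gamma\in(0,1]$ such that
$$\operatorname{dist}(\xi,\Sigma)\le\kappa\max\{0,\varphi_1(\xi),\dots,\varphi_m(\xi)\}^\gamma\quad\text{for all }\xi\in S\text{ near }\bar\xi .$$

For convex data this holds with $\gamma=1$ if some point of $S$ satisfies all the inequalities strictly [9]. That point need not be interior to $S$, so linear equations can be placed in $S$.

## 3. Auxiliary results

In the first three lemmas, $E$ is convex and solid. It therefore has a supporting functional at every boundary point. We begin with the limiting argument of [15] and [6], carried out in the weak* topology.

**Lemma 3.1.** *Let $\zeta_n=\bar z+t_nd_n\in\operatorname{bd}E$, where $t_n\downarrow0$ and $d_n\to\bar d$. Let $\|p_n\|=1$ and $\langle p_n,\zeta-\zeta_n\rangle\le0$ for all $\zeta\in E$. Then every weak\* cluster point $p$ of $(p_n)$ lies in $\Lambda\setminus\{0\}$. If $d_n=\bar d+t_nz_n$ with $z_n\to z$, then also*
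$$\langle p,a-z\rangle\le0\quad\text{for all }a\in A.\tag{3.1}$$

*Proof.* Since $\zeta_n\to\bar z$, we have $\langle p,\zeta-\bar z\rangle\le0$ on $\operatorname{cl}E$. If $E$ contains the ball of radius $r>0$ about $\zeta_0$, then $\langle p_n,\zeta_0-\zeta_n\rangle\le-r$, so $p\ne0$. Taking $\zeta=\bar z$ gives $\langle p_n,d_n\rangle\ge0$, while $\zeta_n\in\operatorname{cl}E$ gives $\langle p,d_n\rangle\le0$. Hence $\langle p,\bar d\rangle=0$.

For $a\in A$, choose $a_n\to a$ with $\bar z+t_n\bar d+t_n^2a_n\in E$. Then $\langle p_n,a_n-z_n\rangle\le0$, and (3.1) follows. $\square$

Such cluster points exist by the Banach–Alaoglu theorem. The next proof adapts the connectedness argument behind Quincampoix's description of the contingent cone to a boundary (see [1, Chapter 4]).

**Lemma 3.2.** *We have $T^2(\operatorname{bd}E,\bar z,\bar d)=T\setminus\operatorname{int}A$. If $z\in\operatorname{int}A$, then for some $\delta>0$ the set*
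$$U_\delta(z)=\{\bar z+t\bar d+t^2z'\mid 0<t<\delta,\ \|z'-z\|<\delta\}$$
*is contained in $E$.*

*Proof.* A point of $T^2(\operatorname{bd}E,\bar z,\bar d)$ lies in $T$, and by (3.1) it is not interior to $A$. If $z\in T\setminus T^2(\operatorname{bd}E,\bar z,\bar d)$, then some $U_\delta(z)$ misses $\operatorname{bd}E$. This set is connected and meets $E$, so it lies in $E$. In particular $z\in\operatorname{int}A$. Both assertions follow. $\square$

**Lemma 3.3.** *Assume that $G$ is normal in direction $\bar d$, that $B$ is compact, and that $G_+(x)$ is closed for $x$ near $\bar x$. If $t_n\downarrow0$, $d_n\to\bar d$ and $\zeta_n=\bar z+t_nd_n\in\operatorname{bd}E$, then $\zeta_n\in\operatorname{gph}P$ for large $n$.*

*Proof.* For large $n$, every nonzero functional $(\lambda,\mu)$ supporting $E$ at $\zeta_n$ has $\mu<0$ on $B$. Otherwise a subsequence would admit supporting functionals $(\lambda_n,\mu_n)$ of norm one and points $b_n\to b$ in $B$ with $\langle\mu_n,b_n\rangle\ge0$. By Lemma 3.1, a cluster point would contradict normality.

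Fix a large $n$, write $\zeta_n=(x_n,y_n)$, and take $c\in B$. The ray $\zeta_n+\mathbb R_+(0,c)$ meets $\operatorname{int}E$, since otherwise separation would give a nonzero supporting functional at $\zeta_n$ with $\langle\mu,c\rangle\ge0$. Hence $y_n+rc\in G_+(x_n)$ for small $r>0$, and $y_n\in G_+(x_n)$ by closedness.

Choose a nonzero supporting functional $(\lambda,\mu)$ at $\zeta_n$ and $\delta>0$ with $\mu<-\delta$ on $B$. The cone $K=\{y\mid\langle\mu,y\rangle\le-\delta\|y\|\}$ is pointed, closed and convex. It satisfies $C_0\subset\operatorname{int}K$ and $G_+(x_n)\cap(y_n-K)=\{y_n\}$. As $y_n\in G(x_n)+C$, this gives first $y_n\in G(x_n)$ and then $y_n\in P(x_n)$. $\square$

We turn to smooth convex functions. The flag of subspaces and the weighted homogeneous polynomial in the next proof are those of Schulz [12], who treats the case without flat directions.

**Lemma 3.4.** *Let $\varphi$ be convex and $C^\infty$ near $0\in\mathbb R^n$, with $\varphi(0)=0$. There is a convex polynomial $\hat\varphi$, with $\hat\varphi(0)=0$, such that for every $\tau\in(0,1)$ and every $N\in\mathbb N$ the inequalities*
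$$\hat\varphi(\tau h)\le\tau\varphi(h),\tag{3.2}$$
$$\varphi(\tau h)\le\tau\hat\varphi(h)+\|h\|^N\tag{3.3}$$
*hold on a neighborhood of $0$.*

*Proof.* Adding the same linear form to $\varphi$ and $\hat\varphi$ affects neither inequality. We may thus assume $\nabla\varphi(0)=0$, so that $\varphi\ge0$.

*Step 1: coordinates.* For $k\ge2$ let
$$L_k=\{h\mid\varphi(sh)=O(|s|^k)\text{ as }s\to0\}.$$
Since $0\le\varphi(s(h+h'))\le\frac12\varphi(2sh)+\frac12\varphi(2sh')$, these sets are subspaces. They decrease from $L_2=\mathbb R^n$, so they eventually equal a subspace $L_\infty$. Choose a basis of $\mathbb R^n$ such that each $L_k$ is spanned by part of it. Let $e_1,\dots,e_r$ be the basis vectors outside $L_\infty$, and let $k_j$ be the largest $k$ with $e_j\in L_k$. Write $h=(b,a)$, where $b\in\mathbb R^r$ holds the coordinates along the $e_j$ and $a$ holds the others. Put
$$\rho(b)=\sum_j|b_j|^{k_j},\qquad \delta_sb=(s^{1/k_1}b_1,\dots,s^{1/k_r}b_r)\quad(s>0).$$
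Jensen's inequality along the basis vectors gives, for every $N$,
$$0\le\varphi(b,a)\le c_N\big(\rho(b)+\|a\|^N\big)\quad\text{near }0.\tag{3.4}$$
If $r=0$, the lemma holds with $\hat\varphi=0$. Assume $r\ge1$.

*Step 2: the Taylor series.* Put $[\beta]=\sum_j\beta_j/k_j$. We claim that every monomial $b^\beta a^\alpha$ occurring in the Taylor series of $\varphi$ has $[\beta]\ge1$.

Fix $N$, and give this monomial the weight $[\beta]+|\alpha|/N$. Suppose the least weight $\omega$ that occurs is below $1$. As $s\downarrow0$, the function $s^{-\omega}\varphi(\delta_sb,s^{1/N}a)$ converges pointwise to the nonzero polynomial formed by the terms of weight $\omega$. By (3.4) it converges to $0$, a contradiction. Thus $[\beta]+|\alpha|/N\ge1$ for every $N$, which proves the claim.

Let $q(b)$ be the sum of the terms with $\alpha=0$ and $[\beta]=1$. Apply Taylor's formula of order $\max_jk_j$ to $\varphi(\cdot,0)$ and to $\nabla_a\varphi(\cdot,0)$. Uniformly for bounded $b$, as $s\downarrow0$, we obtain
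$$s^{-1}\varphi(\delta_sb,0)\to q(b),\qquad\nabla_a\varphi(\delta_sb,0)=O(s).\tag{3.5}$$
In particular, $q$ is convex and nonnegative. Also $q(\delta_sb)=sq(b)$.

*Step 3: $q(b)>0$ for $b\neq0$.* The zero set of $q$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on its line, so this set is a subspace. It is invariant under the diagonal map $\delta_2$. If it were nonzero, it would contain an eigenvector $b$ of $\delta_2$. The nonzero coordinates of $b$ would have a common order $k_j=k$, so that $(b,0)\in L_k\setminus L_{k+1}$. But then $q(b)=\lim_{s\downarrow0}s^{-1}\varphi(s^{1/k}b,0)\ne0$, a contradiction.

*Step 4: the estimates.* Every $b\ne0$ has the form $\delta_sb'$ with $s=\rho(b)$ and $\rho(b')=1$. On the compact set $\{\rho=1\}$, the polynomial $q$ has a positive minimum. Hence (3.5) yields
$$\varphi(b,0)=(1+o(1))q(b),\qquad\|\nabla_a\varphi(b,0)\|=O(q(b))\qquad(b\to0).$$
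By convexity, as $(b,a)\to0$,
$$\varphi(b,a)\ge\varphi(b,0)+\langle\nabla_a\varphi(b,0),a\rangle\ge(1-o(1))\,q(b).\tag{3.6}$$

For $b\ne0$, the convex polynomial $s\mapsto q(sb)$ is nonzero and has no terms of degree below two. It is therefore strictly convex, and $q(\tau b)<\tau q(b)$. By compactness of $\{\rho=1\}$ and homogeneity, there is $\eta_\tau<1$ such that
$$q(\tau b)\le\eta_\tau\,\tau q(b)\quad\text{for all }b.\tag{3.7}$$
With $\hat\varphi(b,a)=q(b)$, inequality (3.2) follows from (3.6) and (3.7).

For (3.3), put $\sigma=\sqrt\tau$. Convexity gives
$$\varphi(\tau b,\tau a)\le\sigma\varphi(\sigma b,0)+(1-\sigma)\,\varphi\Big(0,\frac{\tau a}{1-\sigma}\Big).$$
Near $0$, the first term is at most $(1+o(1))\eta_\sigma\sigma^2q(b)\le\tau q(b)$. The second is $O(\|a\|^{N+1})$ by (3.4). $\square$

The absence of an error term in (3.2) is essential below, since solutions may converge more slowly than any power of the perturbation.

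We also need a standard fact on recession directions (see [10, Sections 8 and 9]).

**Lemma 3.5.** *Let $\Sigma\subset\mathbb R^n$ be closed and convex, and let $\pi:\mathbb R^n\to\mathbb R^l$ be linear. Suppose $\Sigma\cap\pi^{-1}(\bar z)$ is nonempty and bounded. Then every sequence in $\Sigma$ with bounded image is bounded. In particular, $\pi\Sigma$ is closed.*

*Proof.* Take $\bar\xi\in\Sigma\cap\pi^{-1}(\bar z)$. Suppose $\xi_n\in\Sigma$, $\|\xi_n\|\to\infty$, and $(\pi\xi_n)$ is bounded. A cluster point $e$ of $(\xi_n-\bar\xi)/\|\xi_n-\bar\xi\|$ then satisfies $\pi e=0$ and $\bar\xi+\mathbb R_+e\subset\Sigma$, a contradiction. $\square$

**Proposition 3.6.** *Let $S\subset\mathbb R^n$ be closed, convex and definable in a polynomially bounded o-minimal structure. Let $\varphi_1,\dots,\varphi_m:\mathbb R^n\to\mathbb R$ be convex, let $\Sigma$ be as in Definition 2.6, and let $\pi:\mathbb R^n\to\mathbb R^l$ be linear. Assume that $\Sigma_0=\Sigma\cap\pi^{-1}(\bar z)$ is nonempty and bounded, that the $\varphi_i$ are $C^\infty$ near $\Sigma_0$, and that a Hölder error bound holds at each point of $\Sigma_0$. For $\bar\xi\in\Sigma_0$ put*
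$$M(\bar\xi)=\{h\in S-\bar\xi\mid\hat\varphi_i(h)\le0\ \text{ whenever }\varphi_i(\bar\xi)=0\},$$
*where $\hat\varphi_i$ is the polynomial of Lemma 3.4 for $\varphi_i(\bar\xi+\cdot)$. Then, for all $\bar d,z\in\mathbb R^l$, the following are equivalent.*

(a) *$z\in T^2(\pi\Sigma,\bar z,\bar d)$.*

(b) *There are $\bar\xi\in\Sigma_0$, $\theta>0$ and points $h(t)\in M(\bar\xi)$, $t>0$, with $h(t)=O(t^\theta)$ and $\pi h(t)=t\bar d+t^2z+o(t^2)$ as $t\downarrow0$.*

(c) *$z\in A^2(\pi\Sigma,\bar z,\bar d)$.*

*Proof.* (a)$\Rightarrow$(b). Take $t_n\downarrow0$, $z_n\to z$ and $\xi_n\in\Sigma$ with $\pi\xi_n=\bar z+t_n\bar d+t_n^2z_n$. By Lemma 3.5, we may assume $\xi_n\to\bar\xi\in\Sigma_0$. Put $h_n=\xi_n-\bar\xi$ and
$$\Delta(t)=\min_{h\in M(\bar\xi)}\Big(\|h\|+t^{-2}\|\pi h-t\bar d-t^2z\|\Big),\qquad t>0.$$
The set $M(\bar\xi)$ is closed and definable, and it contains $0$. So the minimum is attained and $\Delta$ is definable.

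Fix $\tau\in(0,1)$. By (3.2) and the convexity of $S$, we have $\tau h_n\in M(\bar\xi)$ for large $n$. Hence
$$\Delta(\tau t_n)\le\|h_n\|+\|\tau^{-1}z_n-z\|\to(\tau^{-1}-1)\|z\|.$$
Letting $\tau\uparrow1$, we get $\liminf_{t\downarrow0}\Delta(t)=0$. By Theorem 2.5, $\Delta(t)=O(t^\theta)$ for some $\theta>0$. Minimizers $h(t)$ then satisfy (b).

(b)$\Rightarrow$(c). Let $\gamma$ be the exponent of the error bound at $\bar\xi$. Fix $\tau\in(0,1)$ and $N$ with $N\theta\gamma\ge3$. The point $\bar\xi+\tau h(t)$ lies in $S$, and for small $t$ it satisfies the constraints that are inactive at $\bar\xi$. For the active ones, (3.3) gives
$$\varphi_i(\bar\xi+\tau h(t))\le\|h(t)\|^N=O(t^{N\theta}).$$
Thus there is $\xi(t)\in\Sigma$ with $\xi(t)=\bar\xi+\tau h(t)+O(t^3)$, and
$$\pi\xi(t)=\bar z+(\tau t)\bar d+(\tau t)^2\,\tau^{-1}z+o(t^2).$$
Hence $\tau^{-1}z\in A^2(\pi\Sigma,\bar z,\bar d)$. This set is closed, so letting $\tau\uparrow1$ gives (c).

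The implication (c)$\Rightarrow$(a) holds by definition. $\square$

## 4. Sensitivity analysis

We first compute $D^2Q$ for a general map with convex epigraph.

**Theorem 4.1.** *Assume that $E$ is convex and solid, and that $G$ is normal in direction $\bar d$. Then, for every $x\in X$,*
$$D^2Q(x)\subset D^2G(x)\setminus\big(A^2G_+(x)+C_0\big).\tag{4.1}$$
*If moreover $B$ is compact and $G_+$ has closed values near $\bar x$, then*
$$D^2P(x)=D^2Q(x)=D^2G(x)\setminus\big(A^2G_+(x)+C_0\big)\tag{4.2}$$
*and $\operatorname{gph}D^2Q=T\setminus\operatorname{int}A$. If $C$ is also solid, then $D^2R=D^2Q$.*

*Proof.* Let $y\in D^2Q(x)$, so that $y\in D^2G(x)$. By (2.1) and Lemma 3.1, some $(\lambda,\mu)\in\Lambda\setminus\{0\}$ satisfies (3.1) with $z=(x,y)$. If $y-c\in A^2G_+(x)$ with $c\in C_0$, then (3.1) gives $\langle\mu,c\rangle\ge0$, contrary to normality. This proves (4.1).

Let $\Gamma$ be the graph of the right side of (4.1). Every interior point of $A$ lies in $A+(\{0\}\times C_0)$. Under the additional assumptions, Lemmas 3.2 and 3.3 therefore give
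$$\Gamma\subset T\setminus\operatorname{int}A=T^2(\operatorname{bd}E,\bar z,\bar d)\subset\operatorname{gph}D^2P\subset\operatorname{gph}D^2Q\subset\Gamma .$$
The assertion on $R$ follows from $\operatorname{gph}Q\subset\operatorname{gph}R\subset\operatorname{bd}E$. $\square$

**Corollary 4.2** ([6, Theorem 4.9]). *Let $X$ and $Y$ be finite dimensional, $E$ convex, $\bar x\in\operatorname{int}\operatorname{dom}G$, and $\bar y$ normally minimal. If $\operatorname{gph}G$ is second-order derivable at $\bar z$ in direction $\bar d$, then $D^2Q(x)\subset\operatorname{Min}_CD^2G(x)$.*

*Proof.* By Remark 2.4, inclusion (4.1) applies, and $D^2G(x)=A^2G(x)\subset A^2G_+(x)$. $\square$

The map $D^2Q$ has empty values unless $\bar v\in DQ(\bar u)$. In that case we can say exactly when (1.1) holds.

**Theorem 4.3.** *Let all the assumptions for (4.2) hold, and let $\bar v\in DQ(\bar u)$. For each $x\in X$, the following are equivalent.*

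(a) *$D^2Q(x)=\operatorname{Min}_CD^2G(x)$.*

(b) *$D^2_\ell Q(x)=D^2Q(x)$.*

(c) *$A^2G_+(x)=D^2G_+(x)$.*

*Proof.* Since $\bar v\in DQ(\bar u)$, Lemma 3.1 provides $p=(\lambda,\mu)\in\Lambda\setminus\{0\}$. The definition of $\Lambda$ gives $p\le0$ on $T$. Fix $c\in C_0$, so that $\langle\mu,c\rangle<0$.

For $y\in D^2G_+(x)$ there is thus a largest $r\ge0$ with $(x,y-rc)\in T$. This point is not interior to $A$, so $y-rc\in D^2Q(x)$ by Theorem 4.1. Consequently
$$D^2G_+(x)=D^2Q(x)+C=D^2G(x)+C,\tag{4.3}$$
and $D^2G(x)$ and $D^2G_+(x)$ have the same minimal points.

(a)$\Rightarrow$(b). Let $y\in D^2Q(x)$, $t_n\downarrow0$ and $x_n\to x$. Put
$$\zeta_n(s)=\bar z+t_n\bar d+t_n^2(x_n,y+sc).$$
Let $r>0$. As $y$ is minimal in $D^2G_+(x)$, we have $(x,y-rc)\notin T$. As $y+rc$ is not minimal, $(x,y+rc)\in T\setminus\operatorname{gph}D^2Q=\operatorname{int}A$. So for large $n$ we have $\zeta_n(-r)\notin E$ and, by Lemma 3.2, $\zeta_n(r)\in E$. The segment between these points meets $\operatorname{bd}E$.

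Since $r$ was arbitrary, there are $s_n\to0$ with $\zeta_n(s_n)\in\operatorname{bd}E$ for large $n$. Lemma 3.3 now gives $y\in D_\ell^2Q(x)$.

(b)$\Rightarrow$(c). By (4.3), $D^2G_+(x)=D^2_\ell Q(x)+C\subset A^2G_+(x)$.

(c)$\Rightarrow$(a). By (4.3), $A^2G_+(x)+C_0=D^2G(x)+C_0$. Now apply (4.2). $\square$

From now on $W$, $X$ and $Y$ are finite dimensional, $G(x)=\{f(w,x)\mid w\in H(x)\}$, and
$$H(x)=\{w\in W\mid(w,x)\in S,\ g_i(w,x)\le0,\ i=1,\dots,m\}.\tag{4.4}$$
We make three assumptions.

**(H1)** The set $S\subset W\times X$ is closed, convex and definable in a polynomially bounded o-minimal structure. The functions $g_i:W\times X\to\mathbb R$ are convex, and $f:W\times X\to Y$ is $C$-convex.

**(H2)** The set $W_0=\{w\in H(\bar x)\mid f(w,\bar x)\in\bar y-C\}$ is bounded, and $f$ and the $g_i$ are $C^\infty$ near $W_0\times\{\bar x\}$.

**(H3)** The system in (4.4), in the joint variable $(w,x)$, has a Hölder error bound at every point of $W_0\times\{\bar x\}$.

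When $\bar y$ is minimal, $W_0$ is the set of feasible decisions with value $\bar y$. Condition (H3) holds if $m=0$, or if all the $g_i$ are negative at some point of $S$.

**Theorem 4.4.** *Assume* (H1)–(H3). *Then $E$ is closed and convex, and the following hold.*

(i) *If $C$ is polyhedral, then $E$ is second-order derivable at $\bar z$ in every direction.*

(ii) *Let $C$ be arbitrary. If $\bar v\in DQ(\bar u)$ and $G$ is normal in direction $\bar d$, then $E$ is second-order derivable at $\bar z$ in direction $\bar d$, and for every $x\in X$,*
$$D^2P(x)=D^2Q(x)=D^2_\ell Q(x)=\operatorname{Min}_CD^2G(x).\tag{4.5}$$

*Proof.* For $\mu\in C^\circ$ the function $-\langle\mu,f\rangle$ is convex, and $C^\circ$ spans $Y^*$. Hence $f$ is locally Lipschitz. For a closed convex cone $K\supset C$, put
$$\Sigma_K=\{(w,x,y)\mid w\in H(x),\ y-f(w,x)\in K\},\qquad E_K=\pi\Sigma_K,$$
where $\pi(w,x,y)=(x,y)$. The set $\Sigma_K$ is closed and convex, and $E_K=E+(\{0\}\times K)$. The fiber of $\Sigma_C$ over $\bar z$ is $W_0\times\{\bar z\}$. By Lemma 3.5, $E=E_C$ is closed and convex.

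*Step 1.* Suppose that $K\supset C$ is polyhedral and that the fiber of $\Sigma_K$ over $\bar z$ is $W_0\times\{\bar z\}$. We show that $E_K$ is second-order derivable at $\bar z$ in every direction.

Write $K=\{y\mid\langle\mu_j,y\rangle\le0,\ j=1,\dots,l\}$. Then $\mu_j\in C^\circ$, so $\Sigma_K$ is described in $S\times Y$ by the convex inequalities
$$g_i(w,x)\le0,\qquad\langle\mu_j,y-f(w,x)\rangle\le0.\tag{4.6}$$
These functions are $C^\infty$ near the fiber.

To check the error bound, let $(\xi,y)\in S\times Y$ be near a given point of the fiber, and let $r\in[0,1]$ be the largest violation in (4.6). By (H3), there is $\xi'\in\operatorname{gph}H$, written in the order $(w,x)$, with $\|\xi'-\xi\|=O(r^\gamma)$. By Hoffman's bound [5], the distance to $K$ is at most a constant times the largest violation of its inequalities. So there is $k\in K$ with $\|y-f(\xi)-k\|=O(r)$. The point $(\xi',f(\xi')+k)\in\Sigma_K$ is then within $O(r^\gamma)$ of $(\xi,y)$.

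Proposition 3.6 now gives the claim. Taking $K=C$ proves (i).

*Step 2.* Assume the hypotheses of (ii). By Remark 2.4, $E$ is solid, and by Lemma 3.1, $\Lambda\ne\{0\}$. By normality,
$$\Theta=\{\mu\mid(\lambda,\mu)\in\Lambda,\ \|(\lambda,\mu)\|=1\}$$
is a nonempty compact subset of $\operatorname{int}C^\circ$. Cover it by the interiors of finitely many cubes contained in $C^\circ$, and let $K$ be the polar cone of the set of their vertices. Then $K$ is polyhedral, $K\supset C$, and $\Theta\subset\operatorname{int}K^\circ$.

Suppose $w\in H(\bar x)$ and $k=\bar y-f(w,\bar x)\in K$. For $\mu\in\Theta$, the definition of $\Lambda$ gives $\langle\mu,k\rangle\ge0$. As $\mu\in\operatorname{int}K^\circ$, we get $k=0$, so $w\in W_0$. Hence Step 1 applies to $K$.

*Step 3.* We claim that if $\zeta_n=\bar z+t_nd_n\in E_K$, with $t_n\downarrow0$ and $d_n\to\bar d$, then $\zeta_n\in E$ for large $n$.

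Suppose instead that $\zeta_n\notin E$ along a subsequence, and let $\zeta_n'$ be the nearest point of $E$. Since $E$ is convex and $\bar d$ is tangent to it, $\|\zeta_n-\zeta_n'\|=o(t_n)$. The unit vector
$$p_n=(\zeta_n-\zeta_n')/\|\zeta_n-\zeta_n'\|$$
supports $E$ at $\zeta_n'$. By Lemma 3.1, the cluster points of its $Y$-component lie in $\Theta$, so this component lies in $K^\circ$ for large $n$. Then $p_n$ also supports $E_K$ at $\zeta_n'$. This gives $\langle p_n,\zeta_n-\zeta_n'\rangle\le0$, which is false.

Thus $E$ and $E_K$ have the same second-order contingent set and the same second-order adjacent set in direction $\bar d$. By Steps 1 and 2, $A=T$. Theorems 4.1 and 4.3 yield (4.5). $\square$

The proof also identifies the derivative. Proposition 3.6(b), applied to (4.6), describes $D^2G_+$ by systems in which the smooth functions are replaced by convex polynomials. In case (ii), $D^2Q(x)$ is the set of minimal points of $D^2G_+(x)$.

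For polyhedral cones, derivability can likewise be removed from [6, Theorem 4.12].

**Corollary 4.5.** *Assume* (H1)–(H3). *Let $C$ be solid and polyhedral, and let $\bar x\in\operatorname{int}\operatorname{dom}G$. Then $D^2R(x)\subset\operatorname{WMin}_CD^2G(x)$ for every $\bar d$ and $x$.*

*Proof.* Any nonzero $(\lambda,\mu)$ supporting $E$ at $\bar z$ has $\mu\in C^\circ\setminus\{0\}$, so $\mu<0$ on $\operatorname{int}C$. In particular, $E$ lies in no hyperplane and is solid. Let $y\in D^2R(x)\subset D^2G(x)$. Since $A=T$, Lemma 3.1 gives such a functional with $\langle\mu,y-y'\rangle\ge0$ for all $y'\in D^2G(x)$. Hence $y-y'\notin\operatorname{int}C$. $\square$

**Corollary 4.6.** *Let $Y=\mathbb R$, $C=\mathbb R_+$ and $V(x)=\inf G(x)$. Assume* (H1)–(H3) *with $\bar y=V(\bar x)\in G(\bar x)$ and $\bar x\in\operatorname{int}\operatorname{dom}H$. Then, for all $\bar u$ and $x$, the limit*
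$$\lim_{t\downarrow0}\frac{V(\bar x+t\bar u+t^2x)-V(\bar x)-tV'(\bar x;\bar u)}{t^2}$$
*exists in $(-\infty,+\infty]$.*

*Proof.* Near $\bar x$, the function $V$ is finite, convex and Lipschitz, so the quotient is bounded below. Since $E$ is closed, $Q=\{V\}$ there. By Remark 2.4, Theorem 4.4(ii) applies with $\bar v=V'(\bar x;\bar u)$. If the lower limit is finite, it belongs to $D^2Q(x)=D^2_\ell Q(x)$ and is therefore the limit. $\square$

In the remaining constructions $W=\mathbb R^2$, $X=Y=\mathbb R$, $C=\mathbb R_+$, $\bar z=(0,0)$ and $\bar d=(1,0)$. Let $\chi\ge0$ be a continuous convex function on $[-\frac12,\frac12]$ that vanishes for $x\le0$. We use the closed convex set
$$S_\chi=\{(w_1,w_2,x)\mid w_1,w_2\ge0,\ |x|\le\tfrac12,\ \chi(x)\le\sqrt{w_1w_2}\}.$$

**Example 4.7.** Let $\nu\ge4$ be even and $\kappa>0$. Take $m=0$ and $S=S_\chi$, with $\chi(x)=x^{1+1/\nu}$ for $x>0$. Let $f(w,x)=w_2+\kappa^{\nu+1}w_1^\nu/\nu$. Theorem 4.4 applies. For $0<x\le\frac12$ the minimizer has $w_1=x^{2/\nu}/\kappa$, and $V(x)=\kappa(1+1/\nu)x^2$. Hence
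$$D^2Q(x)=\{\kappa(1+1/\nu)\}.$$
The derivatives of $f$ of order below $\nu$ at the solution do not depend on $\kappa$. So no formula using only $S$ and the derivatives of the data up to a fixed order can cover Theorem 4.4.

**Theorem 4.8.** *Theorem 4.4 becomes false under each of the following changes.*

(a) *$C^\infty$ is replaced by $C^k$, for any given finite $k\ge1$, even with $S$ semialgebraic.*

(b) *$S$ is allowed to be definable in any given o-minimal structure that is not polynomially bounded.*

(c) *Assumption* (H3) *is omitted.*

*In each case there is a scalar problem that satisfies all the other assumptions, with $W_0=\{0\}$, such that $[0,1]\subset D^2Q(x)$ and $\operatorname{Min}_CD^2G(x)=\{0\}$ for every $x$.*

*Proof.* For (a) and (b), take $m=0$ and $S=S_\chi$. For $0<x\le\frac12$ define
$$\chi(x)=x^{1+1/(k+1)}\ \text{ in case (a)},\qquad\chi(x)=\frac{x}{\log(1/x)}\ \text{ in case (b)}.$$
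Both functions have increasing derivatives that tend to $0$ as $x\downarrow0$, so $\chi$ is convex. The first set is semialgebraic. The second is definable in the given structure by Theorem 2.5.

The function $\sigma(x)=\chi(x)^2/x^2$ is increasing and tends to $0$ as $x\downarrow0$. Moreover, $x^2/\sigma(x)^j$ is bounded near $0$ by a positive power of $x$. This holds for $1\le j\le k$ in case (a), and for all $j\geq1$ in case (b).

Starting from $x_1=\frac14$, choose inductively $x_n'\in(0,x_n)$ and $x_{n+1}\in(0,x_n'/2)$ so that, with $a_n=\sigma(x_n)$,
$$\sigma(x_n')\le\frac{a_n}{n},\qquad\frac{x_{n+1}^2}{a_{n+1}}\le2^{-n-1}(x_n')^2.\tag{4.7}$$

Let $\phi$ be a convex $C^\infty$ function that vanishes on $(-\infty,\frac12]$, is affine on $[1,\infty)$, and has $\phi(1)=1$. Each of its derivatives of positive order is bounded, and $\phi(s)\le Ls$ for $s\ge0$ and some $L$. Put
$$\psi(s)=\sum_{n\ge1}x_n^2\,\phi(s/a_n),\qquad f(w,x)=w_2+\psi(w_1).$$
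The $j$th derivative of the $n$th term is uniformly $O(x_n^2/a_n^j)$, and $x_n\le2^{-n}$. Hence $\psi$ is $C^k$ in case (a) and $C^\infty$ in case (b). It is convex, vanishes at $0$, and is positive on $(0,\infty)$. It follows that $W_0=\{0\}$, that $G(x)=[V(x),\infty)$ for $|x|\le\frac12$, and that
$$\frac{V(x)}{x^2}=\min_{s>0}\Big(\frac{\sigma(x)}{s}+\frac{\psi(s)}{x^2}\Big)\qquad(0<x\le\tfrac12).$$

At $x=x_n$, the first term is at least $1$ if $s\le a_n$, and the second is at least $1$ if $s\ge a_n$. Thus $V(x_n)\ge x_n^2$.

At $x=x_n'$, take $s=a_n/2$. The first $n$ terms of $\psi(s)$ vanish, and (4.7) gives
$$\frac{V(x_n')}{(x_n')^2}\le\frac2n+\frac{La_n}{2}\sum_{j>n}2^{-j}\to0.$$

By continuity, every number in $[0,1]$ is a cluster value of $V(s)/s^2$ as $s\downarrow0$. Substituting $s=t+t^2x$, we obtain $[0,1]\subset D^2Q(x)$ for every $x$. In particular $0\in DQ(1)$, and normality holds by Remark 2.4. Since $D^2Q(x)\subset D^2G(x)\subset[0,\infty)$, we have $\operatorname{Min}_CD^2G(x)=\{0\}$. So (4.5) fails, and by Theorem 4.3 so does derivability.

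For (c), start from the problem in (b). Every closed convex subset of $\mathbb R^n$ is the zero set of a nonnegative convex $C^\infty$ function [2]. Take such a function for $S_\chi$ as $g_1$, and let $S=W\times X$. The map $G$ is unchanged, and (H1) and (H2) hold. $\square$

**Remark 4.9.** In these examples $V$ is Lipschitz near $0$, so $G$ has the Aubin property, and $R=Q$. Thus the Aubin property alone does not imply $D^2R(x)\subset\operatorname{WMin}_CD^2G(x)$, and [6, Theorem 4.19] needs an additional hypothesis.

**Remark 4.10.** Normality cannot be omitted from Theorem 4.4(ii). Let $H(x)$ be the unit disc for all $x$, let $f(w,x)=w$, and let $C=\mathbb R^2_+$. Take $\bar y=(-1,0)$ and $\bar d=(0,(0,-1))$. Then $D^2Q(x)=\{\frac12\}\times\mathbb R$, while $D^2G(x)=[\frac12,\infty)\times\mathbb R$ has no minimal points. For the computation of such tangent sets, see [11, Chapter 13].

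## 5. Conclusion

Under the assumptions of Theorem 4.1, the contingent and adjacent derivatives together determine the second-order derivative of the perturbation map. For the smooth convex problems of Theorem 4.4(ii), the derivability needed for the minimal point formula follows from the data. Two questions remain open here. One is whether boundedness of $W_0$ can be relaxed. The other is whether the theorem extends to constraints $g(w,x)\in-K$, where $K$ is a nonpolyhedral semialgebraic cone and $g$ is an arbitrary $K$-convex map of class $C^\infty$.
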